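# Many analyses, one critical value: inference for conditional parameters after monotone search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reported estimate has often been picked from many analyses, and the reader knows neither how many nor which. For a super-population parameter, no critical value can then certify even the sign of the finding. We show that conditional parameters, which describe the sampled units with some attributes held fixed, behave differently.

Suppose that the attributes explain at least a fraction $\rho$ of the variance of every linear combination of the candidate estimators. Suppose also that the search is monotone: it ignores signs and never penalizes an analysis for being more significant. In the Gaussian model, we prove that the interval from $\rho\,|\text{estimate}|-2.06\,\text{s.e.}$ to $|\text{estimate}|+2.06\,\text{s.e.}$ covers the selected conditional parameter, oriented by the sign of the estimate, with probability at least 95%. This probability includes the draw of the attributes. The number of analyses, their correlations and their super-population parameters are arbitrary and need not be known.

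The factor $\rho$ cannot be increased. When $\rho>0$, the fixed threshold $1.84/\rho$ controls the directional false discovery rate at 5%. Under regularity and growth conditions, the guarantees extend to asymptotically linear estimators.

## 1 Introduction

A data set can be analyzed with many sets of controls, in many subgroups, and at many interim sample sizes. Corrections for the resulting selection usually require a list of the candidate analyses or a description of the selection event. A reader of the final report rarely has either. Without them the problem looks hopeless, because a long enough search makes pure noise arbitrarily significant.

This reasoning treats all sampling variation as error. Jin and Rothenhäusler (2021) develop inference for conditional parameters, for which the variation due to the attributes of the sampled units belongs to the estimand. A search for large estimates exploits both kinds of variation, so part of what it finds is true of the population at hand. In this paper we determine how large that part is guaranteed to be. For a broad class of searches, the answer does not depend on the size of the search.

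### 1.1 Conditional parameters and monotone searches

Let $(D_1,Z_1),\dots,(D_n,Z_n)$ be independent, where $D_i$ is the data of unit $i$ and $Z_i$ collects its attributes. The units need not be identically distributed, so covariates may be treated as fixed.

There are $M$ candidate analyses. Analysis $j$ has an estimator $\hat\theta_j$, a super-population parameter $\theta_j^0$ and a conditional parameter $\theta_j^{\rm cond}$. For an estimating function $\psi_j$, the last of these solves $\sum_i\mathbb E[\psi_j(D_i,\theta)\mid Z_i]=0$. To first order,
$$
\hat\theta_j\approx\theta_j^0+\frac1n\sum_{i=1}^n\phi_{ij},\qquad
\theta_j^{\rm cond}\approx\theta_j^0+\frac1n\sum_{i=1}^n\varphi_{ij},
\tag{1.1}
$$
where $\phi_{ij}$ is a mean-zero function of $D_i$ and $\varphi_{ij}=\mathbb E[\phi_{ij}\mid Z_i]$. The conditional standard error $\sigma_j>0$ is the standard deviation of $n^{-1}\sum_i(\phi_{ij}-\varphi_{ij})$. We set
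$$
m_j=\frac{\theta_j^0}{\sigma_j},\qquad
A_j=\frac{\sum_i\varphi_{ij}}{n\sigma_j},\qquad
B_j=\frac{\sum_i(\phi_{ij}-\varphi_{ij})}{n\sigma_j}.
\tag{1.2}
$$
The vectors $A$ and $B$ are uncorrelated. Their covariance matrices are denoted by $\Sigma_A$ and $\Sigma_B$, and $\Sigma_B$ has unit diagonal.

**Assumption 1.1** (Explained share). For some $\rho\in[0,1)$, we have $\Sigma_A\succeq\rho(\Sigma_A+\Sigma_B)$.

Assumption 1.1 always holds with $\rho=0$. In the following examples, a positive $\rho$ comes from the way the data arise and does not depend on the list of analyses.

**Example 1.2** (Specification search). Fix the covariates and let $\hat\theta_j=\sum_iw_{ij}Y_i$ with fixed weights. This covers least-squares coefficients with any controls, interactions or covariate-defined subgroups. Then $\theta_j^{\rm cond}=\sum_iw_{ij}\mathbb E[Y_i\mid Z_i]$, and (1.1) is exact. Assumption 1.1 holds for every such family if $\operatorname{Var}(\mathbb E[Y_i\mid Z_i])\ge\rho\operatorname{Var}(Y_i)$ for all $i$. When $Z_i$ is the outcome without measurement error, $\rho$ is a lower bound on the reliability of the measurement given the covariates.

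**Example 1.3** (Finite-sample treatment effects). Assign treatment by independent fair coins and let $Z_i=(Y_i(1),Y_i(0))$. For fixed numbers $f_i$, apply Example 1.2 to the variable that equals $2(Y_i-f_i)$ for treated units and $-2(Y_i-f_i)$ for controls. Its conditional mean is $Y_i(1)-Y_i(0)$, so its subgroup averages target sample average treatment effects. Suppose that each unit's potential outcomes have equal variances and correlation at most $r$, and that $f_i$ is the average of their means. Then $\rho=(1-r)/2$ is valid.

**Example 1.4** (Sampling from a finite population). Let $Z_i$ contain all characteristics of unit $i$, and observe each unit independently with probability $f\in(0,1)$. Influence functions of the form $\mathbb 1\{i\text{ observed}\}\,h_j(Z_i)/f$ with $\mathbb Eh_j(Z_i)=0$ satisfy Assumption 1.1 with $\rho=f$.

We next describe how an analysis is selected from the absolute $t$-statistics.

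**Definition 1.5** (Monotone search). A Borel map $\mathcal J:[0,\infty)^M\to\{1,\dots,M\}$ is a *monotone search* if
$$
\mathcal J(x)=j,\quad \mathcal J(y)=k\ne j\quad\Longrightarrow\quad y_j<x_j\ \text{ or }\ y_k>x_k.
\tag{1.3}
$$

Thus the report moves from $j$ to $k$ only if $j$ becomes less significant or $k$ becomes more significant. Maximizing $u_j(x_j)$ over $j$ is monotone for any nondecreasing functions $u_j$, when ties are broken in a fixed order. Examples are reporting the most significant analysis, trying analyses in turn until one is significant, and trading significance against complexity.

### 1.2 Our contributions

Let $J$ be the selected analysis and $S$ the sign of its estimate. We call the model Gaussian when (1.1) is exact, the $\sigma_j$ are known and $(A,B)$ is jointly Gaussian.

**An interval that does not depend on the search.** In the Gaussian model, under Assumption 1.1, every monotone search satisfies
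$$
\mathbb P\Big(\rho|\hat\theta_J|-2.06\,\sigma_J\ \le\ S\theta_J^{\rm cond}\ \le\ |\hat\theta_J|+2.06\,\sigma_J\Big)\ge0.95.
\tag{1.4}
$$
The probability is over both the attributes and the data. A reader can compute the interval from the reported estimate, its standard error and $\rho$.

**Optimality.** No larger factor than $\rho$ is possible in (1.4). For $\rho>0$, the smallest threshold that certifies the sign at level $\alpha$ in all such models is $\sqrt{2\log(1/\alpha)}/\rho+o(1)$ as $\alpha\to0$. For $\rho=0$, which includes super-population parameters, no finite threshold does.

**Non-Gaussian data.** Under moment, linearity and variance-estimation conditions, the lower end of (1.4) is asymptotically valid uniformly over monotone searches. For bounded standardized influence functions, the moment condition allows $\log M=o(n^{1/10})$. The upper end needs one further condition on the estimated standard errors.

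**Multiple testing.** In the same settings with $\rho>0$, one fixed threshold controls the directional false discovery rate (FDR) for any number of dependent tests. For independent Gaussian studies, we also bound the probability of a sign error conditionally on the observed two-sided $p$-values.

### 1.3 Related work

**Conditional parameters.** Abadie et al. (2014), Buja et al. (2019) and Abadie et al. (2020) study prespecified conditional and finite-population parameters. Jin and Rothenhäusler (2021) establish conditionally valid intervals. They also treat multiple testing over nested conditioning sets and over a known number of independent studies. We keep one conditioning set and allow an undisclosed search over dependent estimators.

**Inference after selection.** Simultaneous intervals (Berk et al., 2013) use the family of candidates. Conditional and hybrid intervals (Fithian et al., 2014; Andrews et al., 2024) use the selection event. The correction of Zrnic and Fithian (2024) allows arbitrary dependence and uses the competing estimates. These methods allow one-sided selection and fixed parameters, and they can give much shorter intervals when their inputs are available.

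McCloskey and Michaillat (2020) address undisclosed search through a model of the researcher's resources. Their critical value diverges as those resources grow. Benjamini and Yekutieli (2005) control the false coverage rate with levels that depend on $M$. Lei (2026) shows that the Benjamini–Hochberg procedure can exceed its nominal level for correlated two-sided Gaussian tests.

It is known that the upper confidence bound for the largest estimate needs no multiplicity correction (Venter, 1988; Benjamini et al., 2019). Our upper bound adapts that observation, and the lower bound is the main result.

**Random effects and shrinkage.** Shrinking by a reliability coefficient goes back to Kelley (1927). Under a correct prior, posterior statements are unaffected by selection (Dawid, 1994; Efron, 2011). The closest earlier results show that fixed thresholds control sign errors when effects follow a centered Gaussian law (Duncan, 1965; Gelman and Tuerlinckx, 2000; Lewis and Thayer, 2004). This corresponds to $m=0$ in our notation. Here $m$ is an arbitrary unknown vector, and the difficulty is to control its selected coordinate. We are not aware of an earlier sign guarantee for that case with a threshold free of both $M$ and the correlations.

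**Tools.** Condition (1.3) is a form of the monotonicity of Maskin (1999). The proofs use Gaussian isoperimetry (Borell, 1975; Sudakov and Tsirelson, 1978) and Lindeberg's method with smoothed maxima (Chernozhukov et al., 2013; Peccati and Turchi, 2023).

### 1.4 Outline of the paper

- Section 2 states the main result, its optimality and its extension to non-Gaussian data.
- Section 3 applies it to multiple discoveries and optional stopping, and treats independent studies.
- Section 4 discusses the scope of the results. All proofs are in the appendices.

### 1.5 Notation

We write $[M]=\{1,\dots,M\}$, $x_+=\max(x,0)$ and $\operatorname{sign}(0)=1$. Absolute values and maxima of vectors are taken coordinatewise. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Throughout,
$$
a=\sqrt{1-\rho},\qquad b=\sqrt\rho .
$$

## 2 Inference After Search

Sections 2.1 and 2.2 treat the Gaussian model, where $M$ is unrestricted. Section 2.3 returns to general estimators.

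### 2.1 Valid inference in the Gaussian model

In units of standard errors, the conditional parameters and the estimates are
$$
\Theta=m+A,\qquad T=\Theta+B,
\tag{2.1}
$$
where $A\sim N(0,\Sigma_A)$ and $B\sim N(0,\Sigma_B)$ are independent. The matrices may be singular. Let $J=\mathcal J(|T|)$ and $S=\operatorname{sign}(T_J)$. For independent standard normal variables $N_1,N_2$, define
$$
G_\rho(q)=\mathbb P\big(a(N_1)_++bN_2>q\big).
$$

The following theorem is our main result. It is proved in Appendix A.

**Theorem 2.1** (Validity after monotone search). *Consider model (2.1) under Assumption 1.1. For every $M$, every $m\in\mathbb R^M$, every monotone search and every $q>0$,*
$$
\mathbb P\big(S\Theta_J\le\rho|T_J|-q\big)\le G_\rho(q)\le\tfrac32\bar\Phi(q),
\tag{2.2}
$$
$$
\mathbb P\big(S\Theta_J>|T_J|+q\ \big|\ \Theta\big)\le\bar\Phi(q).
\tag{2.3}
$$

Since $\frac52\bar\Phi(2.06)<0.05$, this gives (1.4). The search may be randomized independently of the data. The analyst may also decline to report, which can only reduce the probability of reporting an error.

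For $\alpha\in(0,1/2)$, let $q_\alpha$ solve $\frac32\bar\Phi(q_\alpha)=\alpha$. Taking $q=q_\alpha$ in (2.2) gives the next statement.

**Corollary 2.2** (One critical value). *Under the conditions of Theorem 2.1 with $\rho>0$,*
$$
\mathbb P\big(|T_J|\ge q_\alpha/\rho,\ S\Theta_J\le0\big)\le\alpha .
$$

Here $q_{0.05}<1.84$. For $\rho=0.7$, the threshold $2.63$ is enough for any number of analyses. Bonferroni's inequality reaches this threshold at about a dozen sign claims.

The proof rests on an inequality for the super-population parameters. A search can select a parameter that is zero, however significant its estimate is. Lemma A.1 shows that a monotone search rarely selects a parameter that points strongly in the *opposite* direction. The probability of a reversal by $r$ marginal standard errors is at most $\bar\Phi(r)$, which is the value for a single analysis. The random part of the selected estimate is then shared between attributes and noise, and the attributes account for at least the fraction $\rho$.

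### 2.2 Optimality

The next theorem, proved in Appendix B, shows that the factor $\rho$ is needed already for the simplest search.

**Theorem 2.3** (Optimality). *Fix $\rho\in[0,1)$ and $\alpha\in(0,1/4)$, and let $J$ maximize $|T_j|$. Suprema below range over all models (2.1), of any dimension, in which Assumption 1.1 holds with equality.*

*(i) If a Borel function $\ell$ satisfies $\sup\mathbb P(S\Theta_J<\ell(|T_J|))\le\alpha$, then*
$$
\liminf_{x\to\infty}\{\ell(x)-\rho x\}\le-\underline q_\alpha,
$$
*where $\underline q_\alpha>0$ solves $\bar\Phi(aq)\bar\Phi(bq)=\alpha$. Moreover, $q_\alpha-\underline q_\alpha\to0$ as $\alpha\to0$.*

*(ii) Let $c_\alpha$ be the infimum of all $c>0$ with $\sup\mathbb P(|T_J|\ge c,\ S\Theta_J<0)\le\alpha$. If $\rho>0$, then as $\alpha\to0$,*
$$
c_\alpha=q_\alpha/\rho+o(1)=\sqrt{2\log(1/\alpha)}/\rho+o(1).
$$
*If $\rho=0$, the supremum is at least $1/2$ for every $c$.*

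**Remark 2.4** (Averaging over attributes). The bound (2.2) averages over the attributes, whereas (2.3) holds conditionally. This difference is unavoidable. For a fixed value of $\Theta$ we are in the model with $\rho=0$, so no threshold certifies signs for every value of $\Theta$. What does hold for every value is coverage by $[-q,|T_J|+q]$ with probability at least $1-2\bar\Phi(q)$, because $G_0(q)=\bar\Phi(q)$.

The restrictions on the search and on the covariances cannot simply be dropped.

**Proposition 2.5.** *Fix $\rho\in(0,1)$ and $q>0$. The probability in (2.2) can be arbitrarily close to one in each of the following cases:*

*(i) Assumption 1.1 holds, but $J$ maximizes the signed statistic $T_j$;*

*(ii) Assumption 1.1 holds and $J$ is a function of $|T|$, but it is not monotone;*

*(iii) $J$ maximizes $|T_j|$, but the inequality in Assumption 1.1 holds only for the diagonal entries.*

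### 2.3 Asymptotically linear estimators

We now let $M$ and the distributions of the units depend on $n$, with $\rho$ fixed. The search is applied to $T_j=\hat\theta_j/\hat\sigma_j$, where $\hat\sigma_j>0$ is an estimated standard error. Put $L=\log(Mn)$.

**Assumption 2.6** (Regularity).

(i) The remainders in the two expansions (1.1) are $\sigma_j\Delta_j$ and $\sigma_j\Delta_j'$, where $\max_j(|\Delta_j|+|\Delta'_j|)=o_P(L^{-1/2})$.

(ii) For some nonrandom $\kappa_j\ge1$, we have $\varepsilon_n:=\max_j|\hat\sigma_j/(\kappa_j\sigma_j)-1|=o_P(L^{-1})$.

(iii) We have $\max_j\operatorname{Var}(A_j)=O(1)$ and $\gamma_n:=\sum_i\mathbb E\max_j|\phi_{ij}/(n\sigma_j)|^3=o(L^{-5})$.

The constants $\kappa_j$ allow conservative standard errors, which are needed when attributes are unobserved. If the variables $\phi_{ij}/(\sqrt n\,\sigma_j)$ are uniformly bounded, then (iii) holds whenever $L=o(n^{1/10})$.

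**Theorem 2.7** (Asymptotic validity). *Under Assumptions 1.1 and 2.6, for every $q>0$,*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal J}\ \mathbb P\big(S\theta_J^{\rm cond}\le\rho|\hat\theta_J|-q\hat\sigma_J\big)\le G_\rho(q),
\tag{2.4}
$$
*where the supremum is over all monotone searches. If also $\varepsilon_n\|m\|_\infty=o_P(L^{-1/2})$, then*
$$
\limsup_{n\to\infty}\ \sup_{\mathcal J}\ \mathbb P\big(S\theta_J^{\rm cond}>|\hat\theta_J|+q\hat\sigma_J\big)\le\bar\Phi(q).
\tag{2.5}
$$

The proof is in Appendix C. A central limit theorem alone is not enough, since an arbitrarily small remainder can change which analysis is selected. We therefore control all analyses that would be selected after a small perturbation of the statistics.

**Remark 2.8.** The lower confidence bound increases with $\rho$, and $\frac32\bar\Phi(q)$ does not depend on $\rho$. One may therefore use any estimate $\hat\rho$ with $\mathbb P(\hat\rho\le\rho)\to1$.

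## 3 Applications

We state the applications in the Gaussian model and prove them in Appendix D.

### 3.1 Many discoveries

Suppose that a set $\mathcal R$ of analyses is reported, each with the lower bound $\rho|T_j|-q$. The false coverage rate is
$$
\mathrm{FCR}_q(\mathcal R)=\mathbb E\left[\frac{\#\{j\in\mathcal R:\operatorname{sign}(T_j)\Theta_j\le\rho|T_j|-q\}}{|\mathcal R|\vee1}\right].
$$
The directional FDR is defined in the same way, with $\rho|T_j|-q$ replaced by zero.

**Corollary 3.1** (FDR control under arbitrary dependence). *Consider model (2.1) under Assumption 1.1, and let $q>0$.*

*(i) If $\mathcal R=\{j:|T_j|\ge c_j\}$ for fixed thresholds $c_j$, then $\mathrm{FCR}_q(\mathcal R)\le G_\rho(q)$. In particular, if $\rho>0$ and all $c_j\ge q_\alpha/\rho$, the directional FDR is at most $\alpha$.*

*(ii) If $\mathcal R$ consists of the $k$ most significant analyses for a fixed $k$, then $\mathrm{FCR}_q(\mathcal R)\le e\,G_\rho(q)$.*

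*Under Assumptions 1.1 and 2.6, the same bounds hold up to $o(1)$, with $T_j=\hat\theta_j/\hat\sigma_j$ and $\Theta_j=\theta_j^{\rm cond}/\hat\sigma_j$.*

### 3.2 Optional stopping

Let the pairs $(Y_i,\mathbb E[Y_i\mid Z_i])$ be i.i.d. bivariate Gaussian, with $\operatorname{Var}(\mathbb E[Y_i\mid Z_i])\ge\rho\operatorname{Var}(Y_i)$ and $\rho>0$. Let $T_j$ be the mean of the first $j$ outcomes divided by its conditional standard error. An investigator who samples until $|T_j|\ge c$ stops almost surely, even if $\mathbb EY_i=0$. The finding is nevertheless informative about the enrolled units.

**Corollary 3.2.** *Let $\tau=\min\{j:|T_j|\ge q_\alpha/\rho\}$. With probability at least $1-\alpha$, the conditional mean $\tau^{-1}\sum_{i\le\tau}\mathbb E[Y_i\mid Z_i]$ is nonzero and has the sign of $T_\tau$.*

### 3.3 Independent studies

For independent studies, monotonicity is unnecessary and the guarantee holds conditionally on selection.

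**Theorem 3.3** (Sign errors given the $p$-values). *In model (2.1), suppose that the pairs $(A_j,B_j)$ are independent across $j$, and that $\operatorname{Var}(A_j)\ge\rho_j\operatorname{Var}(T_j)$ with $\rho_j\in(0,1)$. Then, for every $m$,*
$$
\mathbb P\big(\operatorname{sign}(T_j)\Theta_j\le0\ \big|\ |T_1|,\dots,|T_M|\big)\le\bar\Phi\big(\sqrt{\rho_j}\,|T_j|\big).
$$
*Equality holds if $m_j=0$ and $\operatorname{Var}(A_j)=\rho_j\operatorname{Var}(T_j)$.*

The right side plays the role of a local false sign rate (Stephens, 2017), with no prior on $m$. It remains valid under any publication rule based on the two-sided $p$-values. In particular, the threshold $\bar\Phi^{-1}(\alpha)/\sqrt\rho$ certifies signs under independence. Theorem 2.3 shows that arbitrary dependence replaces the divisor $\sqrt\rho$ by $\rho$.

## 4 Discussion

Conditioning on attributes shortens the interval for a prespecified analysis by a constant factor. After an undisclosed monotone search, it has a larger effect. In the Gaussian model, the sign of the finding can be certified uniformly over searches precisely when the guaranteed share $\rho$ is positive. The conclusion concerns the sampled units, and extending it to the super-population requires information about the search or new data.

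The results have three limitations. First, the search must be neutral about direction and monotone. A preference for positive findings is excluded, and a strategy that chooses the next analysis from earlier results need not satisfy (1.3). Second, the interval has length at least $(1-\rho)|\hat\theta_J|$. If $M$ is known, one can split the error level and intersect it with a Bonferroni interval. Third, we have not determined the best additive constant at a fixed $\alpha$, nor the largest growth rate of $M$ for non-Gaussian data.

## References

Abadie, A., Athey, S., Imbens, G. W., and Wooldridge, J. M. (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica*, 88:265–296.

Abadie, A., Imbens, G. W., and Zheng, F. (2014). Inference for misspecified models with fixed regressors. *Journal of the American Statistical Association*, 109:1601–1614.

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139:305–358.

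Benjamini, Y., Hechtlinger, Y., and Stark, P. B. (2019). Confidence intervals for selected parameters. arXiv:1906.00505.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *Journal of the American Statistical Association*, 100:71–81.

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41:802–837.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Buja, A., Brown, L., Berk, R., George, E., Pitkin, E., Traskin, M., Zhang, K., and Zhao, L. (2019). Models as approximations I: Consequences illustrated with linear regression. *Statistical Science*, 34:523–544.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819.

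Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, 211–220. Institute of Mathematical Statistics.

Duncan, D. B. (1965). A Bayesian approach to multiple comparisons. *Technometrics*, 7:171–222.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614.

Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gelman, A. and Tuerlinckx, F. (2000). Type S error rates for classical and Bayesian single and multiple comparison procedures. *Computational Statistics*, 15:373–390.

Jin, Y. and Rothenhäusler, D. (2021). One estimator, many estimands: fine-grained quantification of uncertainty using conditional inference. arXiv:2104.04565. Later retitled *Tailored inference for finite populations: conditional validity and transfer across distributions*.

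Kelley, T. L. (1927). *Interpretation of Educational Measurements*. World Book Company.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Lewis, C. and Thayer, D. T. (2004). A loss function related to the FDR for random effects multiple comparisons. *Journal of Statistical Planning and Inference*, 125:49–58.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66:23–38.

McCloskey, A. and Michaillat, P. (2020). Critical values robust to p-hacking. arXiv:2005.04141.

Peccati, G. and Turchi, N. (2023). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Processes and their Applications*, 158:315–341.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics*, 18:275–294.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18.

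Venter, J. H. (1988). Confidence bounds based on the largest treatment mean. *South African Journal of Science*, 84:340–342.

Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.

## A Proofs of Results in Section 2.1

### A.1 Properties of monotone searches

For $I\subseteq[M]$, let $x1_I$ be the vector $x$ with the coordinates outside $I$ set to zero. We use three consequences of (1.3).

**(P1)** If $\mathcal J(x)=j$, $y_j\ge x_j$ and $y_k\le x_k$ for all $k\ne j$, then $\mathcal J(y)=j$.

**(P2)** Fix $j$ and the value of $x_j$. The set of $(x_k)_{k\ne j}$ with $\mathcal J(x)=j$ is empty or a product of intervals containing zero.

Indeed, its coordinate projections are such intervals by (P1). Suppose that a point of their product selected $k\neq j$. Some point that selects $j$ has the same $j$th and $k$th coordinates, contradicting (1.3).

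**(P3)** For nonempty $I$, let $\mathcal J_I(x)$ equal $\mathcal J(x1_I)$ if that index lies in $I$, and $\min I$ otherwise. Then $\mathcal J_I$ is a monotone search on the coordinates in $I$, and $\mathcal J_I(x)=\mathcal J(x)$ whenever $\mathcal J(x)\in I$.

The last assertion follows from (P1). For monotonicity, apply (1.3) to $x1_I$ and $y1_I$. If $\mathcal J_I(x)\ne\mathcal J_I(y)$, at most one of the two indices chosen by $\mathcal J$ lies outside $I$. Such a coordinate is zero in both vectors, so the required strict inequality holds for the index in $I$.

We prove the two key lemmas with a tolerance $\delta\ge0$, which is needed in Appendix C. For $t\in\mathbb R^M$, put $|t|_\delta=((|t_k|-\delta)_+)_{k\in[M]}$. For $j\in[M]$ and $s\in\{-1,1\}$, let $x^{j,s}(t)$ be $|t|_\delta$ with its $j$th coordinate replaced by $st_j+\delta$. Define
$$
W_\delta(t)=\big\{(j,s):\ st_j+\delta\ge0,\ \ \mathcal J(x^{j,s}(t))=j\big\}.
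$$
The index selected at $|t|$, paired with its sign, lies in $W_0(t)$. By (P1),
$$
W_\delta(t')\subseteq W_{\delta+\delta'}(t)\qquad\text{whenever }\|t-t'\|_\infty\le\delta'.
\tag{A.1}
$$

### A.2 Two inequalities

We use Gaussian isoperimetry in the following form. If $g$ is a standard Gaussian vector and $\mathcal A$ is a Borel set with $\mathbb P(g\in\mathcal A)\ge1/2$, then the Euclidean distance satisfies $\mathbb P(\operatorname{dist}(g,\mathcal A)\ge u)\le\bar\Phi(u)$ for all $u>0$.

**Lemma A.1** (Reversals). *Let $X$ be Gaussian with mean $\mu$ and unit variances. For every monotone search and all $r>\delta\ge0$,*
$$
\mathbb P\big(s\mu_j\le-r\text{ for some }(j,s)\in W_\delta(X)\big)\le\bar\Phi(r-\delta).
$$

*Proof.* The event is unchanged when a coordinate of $X$ and its mean are both negated. We may therefore assume that all $\mu_k\le0$. Let $I=\{k:\mu_k\le-r\}$. Write $X=\mu+Vg$, where $g$ is standard Gaussian and the rows of $V$ are unit vectors.

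For $y\in\mathbb R^M$, put $k(y)=\mathcal J(|y|1_I)$ and
$$
H=\{y:\ k(y)\in I,\ y_{k(y)}>0\}.
$$
The sets $H$ and $-H$ are disjoint. Hence $\mathcal A=\{z:Vz\notin H\}$ has Gaussian measure at least $1/2$.

Suppose that the event holds with the pair $(j,s)$. Then $j\in I$ and $s=1$. Take any $h$ with $\|h\|_2<r-\delta$, and put $y=V(g+h)$. For every $l\in I$,
$$
y_l=X_l-\mu_l+(Vh)_l>X_l+\delta .
\tag{A.2}
$$
In particular, $y_j>X_j+\delta\ge0$.

Let $k=k(y)$. If $k=j$, then $y\in H$. If $k\ne j$, apply (1.3) to $x^{j,1}(X)$ and $|y|1_I$. The $j$th coordinate has not decreased, so the $k$th has strictly increased. Thus $k\in I$ and $|y_k|>(|X_k|-\delta)_+$. If $y_k\le0$, then (A.2) would give $|y_k|<-X_k-\delta$, a contradiction. So again $y\in H$.

This holds for all such $h$, so the event implies $\operatorname{dist}(g,\mathcal A)\ge r-\delta$. Isoperimetry completes the proof. $\square$

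**Lemma A.2** (Underestimation). *Let $T=\vartheta+B$, where $\vartheta$ is fixed and each $B_k$ is standard normal. For every monotone search and all $q>\delta\ge0$,*
$$
\mathbb P\big(s(\vartheta_j-T_j)>q\text{ for some }(j,s)\in W_\delta(T)\big)\le\bar\Phi(q-2\delta).
$$

*Proof.* Let $y=|\vartheta|_{q-\delta}$ and $k=\mathcal J(y)$. Both are nonrandom. If the event holds with $(j,s)$, then
$$
0\le sT_j+\delta<s\vartheta_j-(q-\delta).
$$
Hence $s=\operatorname{sign}(\vartheta_j)$ and $y_j>sT_j+\delta$.

If $k=j$, then $\operatorname{sign}(\vartheta_k)B_k<-q$. If $k\ne j$, then (1.3) gives $y_k>(|T_k|-\delta)_+$, and so
$$
\operatorname{sign}(\vartheta_k)B_k\le|T_k|-|\vartheta_k|<-(q-2\delta).
$$
In both cases, one fixed standard normal variable lies below $-(q-2\delta)$. $\square$

### A.3 Proof of Theorem 2.1

Inequality (2.3) is Lemma A.2 with $\delta=0$, applied conditionally on $\Theta$.

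Assumption 1.1 is equivalent to $\Sigma_A\succeq(b/a)^2\Sigma_B$. We may thus write $A=(b/a)B'+A''$, where $B,B',A''$ are independent centered Gaussian vectors and $B'$ has the law of $B$. We condition on $A''$ and absorb it into $m$. Define
$$
\mu=am,\qquad X=aT=\mu+aB+bB',\qquad\eta=bB-aB'.
$$
Since $a^2+b^2=1$, the vectors $X-\mu$ and $\eta$ are independent, each with law $N(0,\Sigma_B)$. Moreover,
$$
\rho T-\Theta=b^2B-a^2\Theta=-a\mu+b\eta .
\tag{A.3}
$$

The map $x\mapsto\mathcal J(x/a)$ is a monotone search, and it selects $J$ at $|X|$. Lemma A.1 with $\delta=0$ shows that $-S\mu_J$ is stochastically smaller than $(N_1)_+$. The pair $(J,S)$ is a function of $X$, so $S\eta_J$ is standard normal and independent of $X$. By (A.3),
$$
\rho|T_J|-S\Theta_J=a(-S\mu_J)+b\,S\eta_J
\tag{A.4}
$$
is stochastically smaller than $a(N_1)_++bN_2$. The latter has no atom at $q>0$, which proves the first inequality in (2.2). Finally,
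$$
G_\rho(q)\le\mathbb P(aN_1+bN_2>q)+\mathbb P(N_1\le0,\ bN_2>q)\le\tfrac32\bar\Phi(q).\qquad\square
$$

## B Proofs of Results in Section 2.2

When Assumption 1.1 holds with equality, the model is determined by the law of $X=aT$. Identity (A.4) then holds for any selection based on $X$, and $N=S\eta_J$ is standard normal and independent of $X$.

*Proof of Theorem 2.3.* Fix $r,\lambda>0$. For large $M$, let $\epsilon=\lambda/\sqrt{2\log M}$ and
$$
X_j=-r+\sqrt{1-\epsilon^2}\,g_0+\epsilon g_j,
$$
where $g_0,g_1,\dots$ are independent standard normal variables. As $M\to\infty$, the largest and smallest coordinates of $X$ converge in probability to $g_0-r+\lambda$ and $g_0-r-\lambda$. Therefore
$$
a|T_J|\to\lambda+|g_0-r|,\qquad S\to\operatorname{sign}(g_0-r)
\tag{B.1}
$$
in probability. On $\{S=1\}$, (A.4) reads $S\Theta_J=\rho|T_J|-ar-bN$.

(i) If the assertion fails, there are $q\in(0,\underline q_\alpha)$ and $x_0>0$ such that $\ell(x)\ge\rho x-q$ for $x\ge x_0$. Choose $\lambda>ax_0$ and $r>aq$. Letting $M\to\infty$ gives
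$$
\alpha\ge\bar\Phi(r)\,\mathbb P(ar+bN>q)\ge\bar\Phi(r)\bar\Phi(bq).
$$
As $r\downarrow aq$, the right side tends to a number larger than $\alpha$, a contradiction.

Both $q_\alpha$ and $\underline q_\alpha$ diverge as $\alpha\to0$. By the Gaussian tail estimate, each solves an equation of the form $\log(1/\alpha)=q^2/2+O(\log q)$. Hence both equal $\sqrt{2\log(1/\alpha)}+o(1)$.

(ii) If $\rho=0$, take $\lambda>c$. The error probability tends to $\bar\Phi(r)$, and we let $r\downarrow0$.

If $\rho>0$, Corollary 2.2 gives $c_\alpha\le q_\alpha/\rho$. For the converse, take $\lambda=ac$ and $r=a\rho c$. When $r<g_0<r+a/c$, the limit of $|T_J|$ in (B.1) lies in $(c,c+1/c)$, and that of $S$ is $1$. For such values,
$$
S\Theta_J<b^2\rho c+b^2/c-bN.
$$
The supremum of the error probabilities is thus at least
$$
\big\{\bar\Phi(a\rho c)-\bar\Phi(a\rho c+a/c)\big\}\,\bar\Phi(b\rho c+b/c).
$$
This function of $c$ is positive and continuous, and it equals $\exp\{-\rho^2c^2/2+O(\log c)\}$ as $c\to\infty$. Consequently $c_\alpha\to\infty$ and $\rho c_\alpha\ge\sqrt{2\log(1/\alpha)}-o(1)$. $\square$

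*Proof of Proposition 2.5.* (i) Let Assumption 1.1 hold with equality, with independent $X_j\sim N(-r,1)$. As $M\to\infty$, the largest coordinate is positive with probability tending to one. By (A.4), the probability in (2.2) tends to $\mathbb P(ar+bN\ge q)$. Now let $r\to\infty$.

(ii) Add $M$ further analyses with $X_j'=X_j+1$. Then $|X'_j|^2-|X_j|^2=2X_j+1$. The selection in (i), among the original $M$ analyses, is now a function of absolute statistics.

(iii) Take $m=0$, independent $B_j$, and $A_1=\dots=A_M$ with variance $\rho/(1-\rho)$. As $M\to\infty$, we have $|T_J|\to\infty$ in probability, while $|\Theta_J|=|A_1|$. $\square$

## C Proofs of Results in Section 2.3

### C.1 Stability in the Gaussian model

The set $W_\delta(X)$ can be very large. The next lemma shows that, under an independent copy of the noise, its maximum behaves like a single normal variable.

**Lemma C.1.** *Consider any sequence of monotone searches and vectors $X=\mu+\xi$ in $\mathbb R^M$, where $\xi$ is centered Gaussian with unit variances. Let $\eta$ be an independent copy of $\xi$. If $\delta>0$ and $\delta\sqrt{\log 2M}\to0$, then*
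$$
F:=\max_{(j,s)\in W_\delta(X)}s\eta_j\le N+o_P(1),
$$
*where $N$ is standard normal and independent of $X$.*

*Proof.* Write $\eta_j=\langle v_j,g\rangle$, with unit vectors $v_j$ and a standard Gaussian vector $g$ independent of $X$. Let $\mathcal V=\{sv_j:(j,s)\in W_\delta(X)\}$. Let $v_*\in\mathcal V$ correspond to the analysis selected at $|X|$ and its sign, and put $N=\langle v_*,g\rangle$. Then $N$ is standard normal and independent of $X$, and $F\ge N$.

*Step 1: an exchangeable pair.* Put $\epsilon^2=\delta/\sqrt{\log2M}$, which tends to zero, and define
$$
X'=\mu+\sqrt{1-\epsilon^2}\,\xi+\epsilon\eta,\qquad K=2\delta/\epsilon+\epsilon\|\xi\|_\infty .
$$
Since $\mathbb E\|\xi\|_\infty\le\sqrt{2\log2M}$, we have $\mathbb EK\le4(\delta\sqrt{\log2M})^{1/2}\to0$.

Let $y=|X|_\delta\vee|X'|_\delta$ and $k=\mathcal J(y)$. Say that $X'$ *beats* $X$ if $(|X'|_\delta)_k>(|X|_\delta)_k$. The pair $(X,X')$ is exchangeable and the two vectors cannot beat each other. So this event has probability at most $1/2$.

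Suppose that $F>K$, with the maximum attained at $(j,s)$. Then
$$
s(X'_j-X_j)\ge\epsilon s\eta_j-\epsilon^2\|\xi\|_\infty>2\delta .
$$
Using $sX_j+\delta\ge0$, we obtain $(|X'|_\delta)_j>sX_j+\delta\ge(|X|_\delta)_j$. If $k=j$, then $X'$ beats $X$. If $k\ne j$, then (1.3) applied to $x^{j,s}(X)$ and $y$ gives $y_k>(|X|_\delta)_k$, and again $X'$ beats $X$.

Thus $\mathbb P(F>K)\le1/2$. Also $\{N>K\}\subseteq\{F>K\}$ and $\mathbb P(N>K)\ge1/2-\mathbb EK$. It follows that
$$
\mathbb P(F>K,\ N\le0)\le\mathbb EK\to0.
\tag{C.1}
$$

*Step 2: the set $\mathcal V$ is small.* Define
$$
F^\perp=\max_{v\in\mathcal V}\langle v,g-Nv_*\rangle\ge0,\qquad c_*=\min_{v\in\mathcal V}\langle v,v_*\rangle .
$$
The variable $N$ is independent of $(X,F^\perp)$, and $F\ge F^\perp-|N|$. For fixed $u>0$, (C.1) gives
$$
\mathbb P(F^\perp>2u,\ K\le u)\,\mathbb P(-u<N\le0)\to0.
$$
Hence $F^\perp=o_P(1)$.

Let $v\in\mathcal V$ attain $c_*$. Given $X$, the event $\{\langle v,g\rangle>0,\ N\le0\}$ has probability $\arccos(c_*)/(2\pi)$. Therefore
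$$
\frac{\mathbb E\arccos(c_*)}{2\pi}\le\mathbb P(F>K,\ N\le0)+\mathbb P(0<\langle v,g\rangle\le K)\le2\,\mathbb EK\to0 .
$$
So $c_*\to1$ in probability. The lemma follows from $F\le N+(1-c_*)|N|+F^\perp$. $\square$

**Lemma C.2.** *Consider any sequence of models (2.1) satisfying Assumption 1.1 with fixed $\rho$, and any sequence of monotone searches. If $\delta>0$ and $\delta\sqrt{\log2M}\to0$, then for $q>0$,*
$$
\limsup\ \mathbb P\Big(\max_{(j,s)\in W_\delta(T)}s(\rho T_j-\Theta_j)>q-\delta\Big)\le G_\rho(q).
$$

*Proof.* Use the representation in Appendix A.3. It suffices to treat $A''=0$: a bound along all sequences of means is uniform in the mean, and can be integrated over $A''$.

The set $W_\delta(T)$ equals the set $W_{a\delta}(X)$ of the search $\mathcal J(\cdot/a)$. Let $Y$ be the maximum of $-s\mu_j$ over this set. It is a function of $X$, and by Lemma A.1 it is stochastically smaller than $(N_1)_++\delta$. By (A.3) and Lemma C.1, the maximum in the statement is at most $aY+bN+o_P(1)$, with $N$ standard normal and independent of $Y$. The claim follows because $G_\rho$ is continuous at $q$. $\square$

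### C.2 Gaussian approximation for unions of boxes

A *box* is a product of nonempty intervals, which may be unbounded and need not be closed.

**Lemma C.3.** *Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in $\mathbb R^p$. Let $\tilde\zeta_i$ be independent centered Gaussian vectors with the same covariances. If $\mathcal B$ is a union of $Q$ boxes and $\delta>0$, then*
$$
\mathbb P\Big(\sum_i\zeta_i\in\mathcal B\Big)\le\mathbb P\Big(\operatorname{dist}_\infty\Big(\sum_i\tilde\zeta_i,\mathcal B\Big)<\delta\Big)+\frac{C\log^{7/2}(3pQ)}{\delta^3}\sum_i\mathbb E\|\zeta_i\|_\infty^3,
$$
*where $C$ is an absolute constant and $\operatorname{dist}_\infty$ is the distance in the maximum norm.*

*Proof.* The distance to a box is the maximum of at most $2p+1$ affine functions, each with gradient of $\ell_1$-norm at most one. The distance to $\mathcal B$ is the minimum of $Q$ such maxima.

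Let $\beta=4\log(3pQ)/\delta$. Replace each maximum of functions $f_k$ by $\Lambda=\beta^{-1}\log\sum_ke^{\beta f_k}$, and smooth the minimum in the same way after changing signs. The resulting function $d$ differs from $\operatorname{dist}_\infty(\cdot,\mathcal B)$ by at most $\delta/4$.

Along a line, with weights $w_k\propto e^{\beta f_k}$, we have
$$
\Lambda'=\mathbb E_wf',\qquad\Lambda''=\mathbb E_wf''+\beta\operatorname{Var}_w(f'),
$$
$$
\Lambda'''=\mathbb E_wf'''+3\beta\operatorname{Cov}_w(f',f'')+\beta^2\,\mathbb E_w(f'-\mathbb E_wf')^3 .
$$
Applying these formulas twice shows that the $l$th derivative of $d$ in direction $h$ is bounded in absolute value by $C\beta^{l-1}\|h\|_\infty^l$, for $l=1,2,3$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$, and put $\Psi=\chi(d/\delta)$. Then $\Psi=1$ on $\mathcal B$, and $\Psi=0$ at distance $\delta$ or more from $\mathcal B$. Its third directional derivative is bounded by $C\delta^{-3}\log^2(3pQ)\|h\|_\infty^3$.

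Replace the $\zeta_i$ by the $\tilde\zeta_i$ one at a time and expand $\Psi$ to second order. The first two moments agree, so the total change in expectation is at most
$$
C\delta^{-3}\log^2(3pQ)\sum_i\big(\mathbb E\|\zeta_i\|_\infty^3+\mathbb E\|\tilde\zeta_i\|_\infty^3\big).
$$
The Gaussian maximal inequality and Jensen's inequality give $\mathbb E\|\tilde\zeta_i\|_\infty^3\le C\log^{3/2}(3p)\,\mathbb E\|\zeta_i\|_\infty^3$. $\square$

### C.3 Proof of Theorem 2.7

It suffices to treat an arbitrary sequence of monotone searches. We may assume that $\kappa_j=1$. Indeed, dividing $\hat\sigma_j$ by $\kappa_j$ enlarges both error events, and the fixed rescaling of $T_j$ can be absorbed into the search.

With the notation (1.2), put $\Theta^*=m+A$ and $T^*=\Theta^*+B$. The Gaussian vector with the same mean and covariance as $(\Theta^*,T^*)$ follows model (2.1) and satisfies Assumption 1.1.

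We apply Lemma C.3 to vectors in $\mathbb R^{2M}$ whose centered coordinates have the form $c_1A_j+c_2B_j$ with $|c_1|,|c_2|\le1$. By the conditional Jensen inequality, the sum of third moments in that lemma is $O(\gamma_n)$.

*Step 1: truncation.* The event $\|A\|_\infty\vee\|B\|_\infty>C_1\sqrt L$ corresponds to a union of $4M$ boxes. Lemma C.3 with $\delta=1$ and a Gaussian union bound show that its probability tends to zero for a large constant $C_1$. We work on its complement.

For (2.4), let
$$
I=\{j:(1-\rho)|m_j|\le(3C_1+1)\sqrt L\}.
$$
With probability tending to one, every $j\notin I$ has $\operatorname{sign}(\hat\theta_j)=\operatorname{sign}(m_j)$ and
$$
\big\{\operatorname{sign}(\hat\theta_j)\theta_j^{\rm cond}-\rho|\hat\theta_j|\big\}/\sigma_j\ge(1-\rho)|m_j|-3C_1\sqrt L-1>0.
$$
An error then requires $J\in I$, and there is nothing more to prove if $I$ is empty. Otherwise, by (P3), we may discard the other analyses while keeping the value of $L$. This leaves $\|m\|_\infty=O(\sqrt L)$.

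We may therefore assume $\varepsilon_n\|m\|_\infty=o_P(L^{-1/2})$ for both assertions. Since $T_j=(T_j^*+\Delta_j)\sigma_j/\hat\sigma_j$, it follows that $\|T-T^*\|_\infty=o_P(L^{-1/2})$.

*Step 2: the tolerance.* Choose $\omega_n\to0$ slowly enough that $\delta=\omega_nL^{-1/2}$ has the following properties. First, $\delta\ge1/L$ and $\omega_n^{-3}L^5\gamma_n\to0$. Second, with probability tending to one,
$$
\|T-T^*\|_\infty<\delta,\qquad\max_j(|\Delta_j|+|\Delta'_j|)+q\varepsilon_n<\delta .
$$
Put $U=\rho T^*-\Theta^*$ for (2.4), and $U=\Theta^*-T^*$ for (2.5). On the events above, an error implies $SU_J>q-\delta$.

*Step 3: covering by boxes.* Let $j\in[M]$ and $s\in\{-1,1\}$. Let $z\in\{0,\delta,2\delta,\dots\}$ satisfy $\big|z-|m_j|\big|\le2C_1\sqrt L+2\delta$. Define $\mathcal B_{j,s,z}$ as the set of $(t,u)\in\mathbb R^{2M}$ such that

- $st_j\ge z-2\delta$ and $su_j>q-\delta$;
- $\mathcal J$ selects $j$ at the vector $|t|_\delta$ with its $j$th coordinate replaced by $z$.

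By (P2), each such set is empty or a box. Their union $\mathcal B$ consists of $O(ML^{3/2})$ boxes.

On the events above, an error implies $(T^*,U)\in\mathcal B_{J,S,z}$ with $z=\delta\lceil|T_J|/\delta\rceil$. To see this, note that $ST_J^*\ge|T_J|-\delta\ge z-2\delta$. The selection condition follows from (P1), because $z\ge|T_J|$ and $|T^*|_\delta\le|T|$.

Conversely, every $(t,u)\in\mathcal B_{j,s,z}$ has $(j,s)\in W_{2\delta}(t)$, again by (P1). By (A.1), every point $(t,u)$ at distance less than $\delta$ from $\mathcal B$ satisfies
$$
\max_{(j,s)\in W_{3\delta}(t)}su_j>q-2\delta .
\tag{C.2}
$$

*Step 4: conclusion.* By Lemma C.3, the error probability is at most the probability of (C.2) in the Gaussian model, plus
$$
O(\delta^{-3}L^{7/2}\gamma_n)+o(1)=O(\omega_n^{-3}L^5\gamma_n)+o(1)=o(1).
$$
For (2.4), Lemma C.2 with tolerance $3\delta$ bounds the Gaussian probability by $G_\rho(q)+o(1)$. For (2.5), Lemma A.2 bounds it by $\bar\Phi(q-8\delta)$. $\square$

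## D Proofs of Results in Section 3

*Proof of Corollary 3.1.* (i) Order the analyses uniformly at random, independently of the data. Select the first one with $|T_j|\ge c_j$, or the first one in the order if there is none. For each order this is a monotone search, since it maximizes $\mathbb 1\{|T_j|\ge c_j\}$ with ties broken by that order.

Given the data, $J$ is uniform on $\mathcal R$ whenever $\mathcal R$ is nonempty. Hence $\mathrm{FCR}_q(\mathcal R)$ is at most the probability in (2.2). If all $c_j\ge q_\alpha/\rho$, every directional error is a coverage error for $q=q_\alpha$.

(ii) Keep each analysis independently with probability $1/k$. Select the most significant one that is kept, or analysis $1$ if none is kept. Break ties as in the definition of $\mathcal R$. Given the kept set, this is a monotone search. Given the data, each member of $\mathcal R$ is selected with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Thus $\mathrm{FCR}_q(\mathcal R)/e$ is at most the probability in (2.2).

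The asymptotic statements follow in the same way, because (2.4) is uniform over searches. $\square$

*Proof of Corollary 3.2.* The law of the iterated logarithm gives $\tau<\infty$ almost surely. For each $M$, the first $M$ running means follow model (2.1) and satisfy Assumption 1.1, by Example 1.2. Selecting the first significant one is a monotone search. By Corollary 2.2, the probability of stopping by time $M$ with a sign error is at most $\alpha$. Let $M\to\infty$. $\square$

*Proof of Theorem 3.3.* By independence it suffices to treat one study, and we drop the index. Let $p$ be the density of $\Theta\sim N(m,v)$, where $v\ge v_0=\rho/(1-\rho)$.

Given $|T|=x$ and $|\Theta|=y$, the signs of $T$ and $\Theta$ differ with probability
$$
\frac{\Phi'(x+y)}{\Phi'(x-y)+\Phi'(x+y)}=\frac1{1+e^{2xy}}.
$$
This does not depend on $(m,v)$, and it is nonincreasing in $y$.

Given $|T|=x$, the density of $|\Theta|$ is proportional to
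$$
\{p(y)+p(-y)\}\{\Phi'(x-y)+\Phi'(x+y)\}.
$$
Its ratio to the corresponding density for $(m,v)=(0,v_0)$ is proportional to $\cosh(my/v)\exp\{y^2(v_0^{-1}-v^{-1})/2\}$, which is nondecreasing in $y\ge0$. The conditional law of $|\Theta|$ is therefore stochastically smallest at $(0,v_0)$, and the error probability is largest there.

At $(0,v_0)$, the law of $\Theta$ given $T$ is $N(\rho T,\rho)$, so the error probability equals $\bar\Phi(\sqrt\rho\,|T|)$. $\square$
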